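# A SHARP ALPHABET THRESHOLD IN LOW-RANK QUADRATIC MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A positive semidefinite form $VV^\dagger$ of rank $r$ can be maximized over $K$-th roots of unity by choosing directions $c\in\mathbb C^r$ and rounding $Vc$. For accuracy $\varepsilon$, it suffices to round $O(\varepsilon^{-(r-1/2)}/K+\varepsilon^{-(r-1)})$ random directions. We ask how many are needed when each direction may depend on the results of the earlier ones.

For every fixed $r\ge2$, the answer jumps at $\varepsilon_K=1-(\frac K\pi\sin\frac\pi K)^2\sim\pi^2/(3K^2)$. If $\varepsilon$ is below $\varepsilon_K$ by any fixed factor, the optimal number is $\Theta(\varepsilon^{-(r-1/2)}/K)$, so blind sampling cannot be improved. If $\varepsilon$ is above $\varepsilon_K$ by any fixed factor, the optimal number is $\Theta(\varepsilon^{-2(r-1)/3})$. Both bounds are unconditional and tight up to constants. The second regime includes continuous phases at every accuracy. In that regime we also give an algorithm with running time $\tilde O(n\,\varepsilon^{-2(r-1)/3})$, which lowers the exponent of nets and sampling by a third.

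## 1 INTRODUCTION

For $V\in\mathbb C^{n\times r}$ and $K\in\{2,3,\dots,\infty\}$, consider

$$\mathrm{OPT}_K:=\max_{z\in\mathcal A_K^n}\|V^\dagger z\|^2, \tag{1}$$

where $\mathcal A_K$ is the set of $K$-th roots of unity and $\mathcal A_\infty$ is the unit circle. Finite alphabets arise in phase-shift-keyed detection (Kyrillidis & Karystinos, 2014). The case $K=\infty$ is unimodular quadratic programming (Soltanalian & Stoica, 2013), or equivalently the computation of a complex $L_1$ principal component (Tsagkarakis et al., 2017).

Anonymous (2027) analyzes a loop that draws a uniform direction $c$, rounds $Vc$ to a feasible $z$, computes $V^\dagger z$, and keeps the best candidate. It needs $O(\varepsilon^{-(r-1/2)}/K+\varepsilon^{-(r-1)})$ iterations to reach $(1-\varepsilon)\mathrm{OPT}_K$. The bound decreases with $K$ until $K\approx\varepsilon^{-1/2}$ and is flat from then on.

That loop uses only the length of $V^\dagger z$. The vector itself is a subgradient of a convex function of $c$, and a search could use it to climb, to interpolate, or to rule out regions. Call one iteration a *probe*, and let $N_K(\varepsilon)$ be the number of probes that the best adaptive randomized search needs in the worst case. We prove that for fixed $r\ge2$ and $\eta\in(0,1)$, uniformly in $K$ and $\varepsilon\in(0,1)$,

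$$N_K(\varepsilon)\asymp\begin{cases}\varepsilon^{-(r-1/2)}/K&\text{if }\varepsilon\le(1-\eta)\varepsilon_K,\\[2pt] \varepsilon^{-2(r-1)/3}&\text{if }\varepsilon\ge(1+\eta)\varepsilon_K,\end{cases}\qquad \varepsilon_K:=1-s_K^2,\quad s_K:=\tfrac K\pi\sin\tfrac\pi K. \tag{2}$$

Here $s_\infty=1$. As $\varepsilon$ crosses $\varepsilon_K$, the cost falls from $K^{2(r-1)}$ to $K^{4(r-1)/3}$.

**Contributions.** The upper bound in the first line of (2) is that of Anonymous (2027). We prove the other three bounds and give a fast algorithm.

- *Fewer probes above the threshold* (Theorem 1). The norm $\|Vc\|_1$ is within $\varepsilon$ of a piecewise cubic with $O(\varepsilon^{-2(r-1)/3})$ pieces. A deterministic search can locate the pieces from probes alone.
- *Less time above the threshold* (Theorem 2). Given $V$, a $(1-\varepsilon)$-optimal solution can be found in time $O(n\,\varepsilon^{-2(r-1)/3}\log^r(2/\varepsilon))$. The best earlier bound we know for continuous phases is $O(n\,\varepsilon^{-(r-1)})$.
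- *Matching lower bounds* (Theorem 3). We build instances whose answers are exactly rotation invariant outside a small set of directions containing the optimum. They establish both exponents, the factor $1/K$, and the location of the threshold.

## 2 FROM DIRECTIONS TO PROBES

**Notation.** Fix $r\ge2$ and put $m=r-1$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $\mathbb S$ for the unit sphere of $\mathbb C^r$, $v_i$ for the rows of $V\neq0$, and $\omega=e^{2\pi\mathrm i/K}$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $r$ and $\eta$. Note that $\varepsilon_K\asymp K^{-2}$. Running times count real-number operations and draws from elementary distributions.

**Rounding.** Let $z(c)$ round each $v_ic$ to a nearest element of $\mathcal A_K$, breaking ties by a fixed rule that is invariant under positive scaling. Define

$$F_K(w)=\max_{z\in\mathcal A_K}\operatorname{Re}(\bar zw),\qquad h_K(c)=\sum_iF_K(v_ic),\qquad g(c)=V^\dagger z(c),\qquad f(c)=\|g(c)\|^2 .$$

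Then $h_K(c)=\max_z\operatorname{Re}(z^\dagger Vc)$ is convex, $g(c)$ is a subgradient at $c$, and for $c\in\mathbb S$,

$$h_K(c)=\operatorname{Re}(g(c)^\dagger c)\le\sqrt{f(c)},\qquad \max_{\mathbb S}h_K=\sqrt{\mathrm{OPT}_K}. \tag{3}$$

We abbreviate $h(c)=h_\infty(c)=\|Vc\|_1$ and $H=\max_{\mathbb S}h$. Thus $\mathrm{OPT}_K\le H^2$.

**Searches.** A probe at $c\in\mathbb S$ returns $g(c)$ exactly. A *search* chooses each probe from the earlier answers and a random seed, which is uniform on a finite set of any size. It has no other access to $V$, and it outputs the best rounding it has probed. We let $N_K(\varepsilon)$ be the least $S$ such that some search with at most $S$ probes attains $(1-\varepsilon)\mathrm{OPT}_K$ with probability at least $2/3$, for every $n$ and $V$.

**Proposition 2.1** (Blind search; after Anonymous, 2027)**.** *If $\varepsilon\le\varepsilon_K$, then $N_K(\varepsilon)\lesssim\varepsilon^{-(r-1/2)}/K$.*

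*Proof.* Let $u=V^\dagger z^\star/\|V^\dagger z^\star\|$ for an optimum $z^\star$. Since $\omega^kz^\star$ is feasible, $h_K(c)\ge\sqrt{\mathrm{OPT}_K}\operatorname{Re}((\omega^ku)^\dagger c)$. Hence every $c\in\mathbb S$ within $\sqrt\varepsilon$ of some $\omega^ku$ has $f(c)\ge(1-\varepsilon/2)^2\mathrm{OPT}_K$. Take a $\frac12\sqrt\varepsilon$-net of $\mathbb S$ modulo global phase, which has $O(\varepsilon^{-m})$ points. Multiplying it by $O(1/(K\sqrt\varepsilon))$ equally spaced phases in $[0,2\pi/K)$ gives a list containing such a $c$. □

Above the threshold we pass to continuous phases, using the familiar fact that rounding after a random rotation loses the factor $s_K$.

**Lemma 2.2** (Phase averaging)**.** *Let $\varepsilon\ge(1+\eta)\varepsilon_K$ and $c\in\mathbb S$. For any constant $a>0$, $O(1)$ probes determine $h(c)$ to relative error $a\varepsilon$. If $h(c)\ge(1-\eta\varepsilon/8)H$, then one of $O(1)$ explicit rotations of $c$ has a $(1-\varepsilon)$-optimal rounding.*

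*Proof.* For $K=\infty$ both claims follow from (3). For finite $K$, the function $\theta\mapsto F_K(e^{\mathrm i\theta})$ has period $2\pi/K$ and equals $\cos\theta$ on $[-\pi/K,\pi/K]$. Its mean is $s_K$, and its variation over a period is at most $\pi^2/K^2$. Therefore

$$\Big|\frac1L\sum_{j=0}^{L-1}h_K\big(e^{2\pi\mathrm ij/(KL)}c\big)-s_Kh(c)\Big|\le\frac{\pi^2}{K^2L}\,h(c).$$

Since $K^{-2}\lesssim\varepsilon$, a constant $L$ gives the first claim. Take $a=\eta/8$. By (3), the best of the $L$ rotations has

$$f\ge s_K^2(1-\eta\varepsilon/8)^4H^2\ge(1-\varepsilon_K-\eta\varepsilon/2)H^2\ge(1-\varepsilon)\mathrm{OPT}_K.\qquad\square$$

## 3 HOW MANY PROBES ABOVE THE THRESHOLD?

**Charts.** The sum of $h$ over the coordinate vectors is $\sum_{i,j}|V_{ij}|$. After $O(1)$ probes we may rescale so that this sum lies in $[1/2,1]$. Then $\sum_i\|v_i\|\le1$ and $1/(2r)\le H\le1$.

Let $D$ be the closed unit polydisc in $\mathbb C^m$ and $\mathbb B$ the closed unit ball. Up to a complex scalar and a permutation of coordinates, every nonzero $c$ has the form $(1,x)$ with $x\in D$. This gives $r$ charts, which we treat one at a time. In a chart,

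$$h(1,x)=\sum_i|\ell_i(x)|,\qquad \ell_i(x)=b_i+a_ix,\qquad v_i=(b_i,a_i).$$

In Sections 3 and 4, sums over $i$ omit the constant forms (those with $a_i=0$) and include $m$ *auxiliary* forms $\ell(x)=x_k$, unless they refer to $h$ itself. Thus $\sum_i\|a_i\|\le r$.

**Roughness.** Put $\varphi(s,t)=t^4/(s+t)^3$ for $s,t\ge0$, with $\varphi(0,0)=0$. This function is convex and increasing in $t$, and

$$\varphi(s,t)\le t,\qquad \lambda\varphi(s,t)\le\varphi(s,\lambda t)\le\lambda^4\varphi(s,t)\quad(\lambda\ge1). \tag{4}$$

For $x,y\in\mathbb C^m$ and a tolerance $\delta\in(0,1]$, define

$$\Phi(x,y)=\sum_i\varphi\big(|\ell_i(x)|,|a_iy|\big),\qquad B_x=\{y:\Phi(x,y)\le\delta\}.$$

The set $B_x$ is convex, is invariant under multiplication by phases, and contains $(\delta/r)\mathbb B$. The auxiliary forms make it bounded. In particular, $B_x\subseteq3D$ for $x\in D$, and $B_x\subseteq6D$ for $x\in4D$.

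Let $\mathcal Q=[-1,1]^{2m}\subset\mathbb C^m$. A *cell* $(x,Y)$, with $Y\in\mathbb C^{m\times m}$ invertible, is the set $x+Y\mathcal Q$. Its *roughness* is $\max_k\Phi(x,Ye_k)$.

**Lemma 3.1** (Cubic approximation)**.** *On a cell of roughness $\Delta$, the function $h(1,\cdot)$ is within $O(\Delta)$ of a real polynomial of degree at most three in the $2m$ real coordinates. Given $V$, this polynomial can be computed in time $O(n)$.*

*Proof.* Let $s_i=|\ell_i(x)|$ and $t_i=\sqrt2\sum_k|a_iYe_k|$, so that $|\ell_i-\ell_i(x)|\le t_i$ on the cell. If $s_i>2t_i$, replace $|\ell_i|$ by its cubic Taylor polynomial at $x$. The fourth derivatives of $|w|$ are $O(|w|^{-3})$, so the error is $O(t_i^4/s_i^3)$. Otherwise replace $|\ell_i|$ by the constant $s_i$, with error at most $t_i$. In both cases the error is $O(\varphi(s_i,t_i))$, and by (4) these errors sum to $O(\Delta)$. □

**Lemma 3.2** (Shape of $B_x$)**.** *There is an absolute constant $C_0$ such that:*

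*(i) $\Phi(x+y',y)\le54\,(\Phi(x,y)+\Phi(x,y'))$ for all $x,y,y'$.*

*(ii) If $x'\in x+TB_x$ with $T\ge1$, then $B_x\subseteq C_0T^4B_{x'}$ and $B_{x'}\subseteq C_0T^4B_x$.*

*(iii) For $x\in4D$, a matrix $Y$ with $Y\mathbb B\subseteq B_x\subseteq4mY\mathbb B$ exists and can be computed from $V$ in time $O(n\log(2/\delta))$.*

*Proof.* (i) For one form, let $s=|\ell(x)|$, $s'=|\ell(x+y')|$, $t=|ay|$ and $t'=|ay'|$. If $t'\le(s+t)/2$, then $s'+t\ge(s+t)/2$, so $\varphi(s',t)\le8\varphi(s,t)$. Otherwise $s,t<2t'$, and $\varphi(s',t)\le2t'\le54\varphi(s,t')$. Sum over the forms.

(ii) Let $y'=x'-x$, so that $\Phi(x,y')\le T^4\delta$. By (i), $\Phi(x',y)\le108T^4\delta$ for $y\in B_x$ and also for $y=-y'$. Applying (i) at $x'$ then gives $\Phi(x,y)\le54(1+108T^4)\delta$ for $y\in B_{x'}$. Both inclusions follow from (4).

(iii) We use the exchange procedure for barycentric spanners (Awerbuch & Kleinberg, 2008). Maintain a matrix $Z$ with columns in $B_x$, starting from $(\delta/r)I$. Convexity and phase invariance give $m^{-1/2}Z\mathbb B\subseteq B_x$. Fix a $(2\sqrt m)^{-1}$-net of the sphere of radius $2\sqrt m$. While some net point $\zeta$ has $Z\zeta\in B_x$, substitute $Z\zeta$ for a column $k$ with $|\zeta_k|\ge2$. This at least doubles $|\det Z|$, so there are $O(\log(2/\delta))$ steps.

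At the end, $Z^{-1}B_x$ contains no $\zeta$ of norm $4\sqrt m$. If it did, it would contain $\zeta/2+(2\sqrt m)^{-1}\mathbb B$ and hence a net point. Take $Y=Z/\sqrt m$. □

**What Lemmas 3.1 and 3.2 give.** One cubic describes $h$ on $x+B_x$ to accuracy $O(\delta)$, and neighboring sets $B_x$ have comparable shapes. The number of cubics needed is therefore about $\int dx/\operatorname{vol}B_x$. We bound this integral by showing that a small $B_x$ must lie near vertices of the arrangement $\{\ell_i=0\}$.

For a set $I$ of $m$ indices, let $A_I$ be the matrix with rows $a_i$, $i\in I$. If $A_I$ is invertible, let $x_I$ be the common zero of these $m$ forms. At a point $x$, put

$$\rho_i=\rho_i(x)=\max_{y\in B_x}|a_iy|>0,\qquad d_i=|\ell_i(x)|+\rho_i,\qquad T_I=\max_{i\in I}d_i/\rho_i\ge1 .$$

**Lemma 3.3** (Charging to vertices)**.** *For each $x\in4D$ there is a family $\mathcal T(x)$ of $m$-sets $I$, each with $A_I$ invertible and $x_I\in x+O(T_I)B_x$, such that*

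$$\frac1{\operatorname{vol}B_x}\lesssim\delta^{-2m/3}\,W(x)^{2/3},\qquad W(x):=\sum_{I\in\mathcal T(x)}\frac{|\det A_I|^3}{T_I}\prod_{i\in I}d_i^{-2}. \tag{5}$$

*Proof.* Take $Y$ from Lemma 3.2(iii). Set $\varphi_i=\varphi(|\ell_i(x)|,\rho_i)=\rho_i^4/d_i^3$ and $u_i=a_iY/\rho_i$, so that $\|u_i\|\le1$. Since $\rho_i\lesssim\max_k|a_iYe_k|$ and $Ye_k\in B_x$, we have $\sum_i\varphi_i\lesssim\delta$.

For a unit vector $\zeta$, the point $8mY\zeta$ lies outside $B_x$. By (4),

$$\delta<(8m)^4\,\Phi(x,Y\zeta)\le(8m)^4\sum_i\varphi_i|u_i\zeta| .$$

Cauchy–Schwarz now gives $\sum_i\varphi_i|u_i\zeta|^2\gtrsim\delta$ for every unit $\zeta$. Let $U_I$ have rows $u_i$, $i\in I$. By Cauchy–Binet,

$$\sum_I|\det U_I|^2\prod_{i\in I}\varphi_i=\det\Big(\sum_i\varphi_iu_i^\dagger u_i\Big)\gtrsim\delta^m,\qquad\text{while}\qquad\sum_I\prod_{i\in I}\varphi_i\lesssim\delta^m .$$

Also $|\det U_I|\le1$. Hence, for a small constant $\theta>0$, the family $\mathcal T(x)=\{I:|\det U_I|\ge\theta\}$ satisfies $\sum_{I\in\mathcal T(x)}\prod_{i\in I}\varphi_i\gtrsim\delta^m$.

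For $I\in\mathcal T(x)$ we have $\prod_{i\in I}\rho_i\le|\det A_I||\det Y|/\theta$, and so

$$\prod_{i\in I}\varphi_i=\prod_{i\in I}\Big(\rho_i^3\cdot\frac{\rho_i}{d_i}\cdot d_i^{-2}\Big)\lesssim|\det Y|^3\,\frac{|\det A_I|^3}{T_I}\prod_{i\in I}d_i^{-2}.$$

Summing gives $\delta^m\lesssim|\det Y|^3W(x)$. Since $\operatorname{vol}B_x\asymp|\det Y|^2$, this is (5). Finally, $x-x_I=YU_I^{-1}(\ell_i(x)/\rho_i)_{i\in I}$ and $\|U_I^{-1}\|\lesssim1$, so $x_I\in x+O(T_I)B_x$. □

**Proposition 3.4** (Covering)**.** *For a constant $C_1$, the polydisc $D$ is covered by $O(\delta^{-2m/3})$ cells $(x,Y)$ with $x\in D$, $\|Y\|\le C_1$ and roughness at most $C_1\delta$.*

*Proof.* We first bound $W$ by a function with integral $O(1)$. Fix $I$ with $A_I$ invertible. The numbers $\bar\rho_i=\rho_i(x_I)$, $i\in I$, do not depend on $x$. If $I\in\mathcal T(x)$, Lemma 3.2(ii) shows that $\rho_i(x)$ and $\bar\rho_i$ agree to within a factor $O(T_I^4)$. Hence $t_i=d_i/\bar\rho_i$ satisfies $\min(t_i,1/t_i)\gtrsim T_I^{-5}$.

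Let $\vartheta(t)=t^{-2}\min(t,1/t)^{1/(5m)}$. This function is decreasing, and $\int_{\mathbb C}\vartheta(|w|)\,dw<\infty$. Whenever $I\in\mathcal T(x)$,

$$\frac1{T_I}\prod_{i\in I}d_i^{-2}\lesssim\prod_{i\in I}\bar\rho_i^{-2}\vartheta(t_i)\le\prod_{i\in I}\bar\rho_i^{-2}\,\vartheta\big(|\ell_i(x)|/\bar\rho_i\big).$$

Substituting $w_i=\ell_i(x)/\bar\rho_i$ shows that the right side has integral $O(|\det A_I|^{-2})$ over $\mathbb C^m$. So $W$ has a majorant whose integral is at most a constant times

$$\sum_I|\det A_I|\le\Big(\sum_i\|a_i\|\Big)^m\le r^m .$$

By (5) and $W^{2/3}\le1+W$,

$$\int_{4D}\frac{dx}{\operatorname{vol}B_x}\lesssim\delta^{-2m/3}. \tag{6}$$

Choose a maximal family of points $x_j\in D$ for which the sets $x_j+B_{x_j}$ are disjoint. These sets lie in $4D$, and by Lemma 3.2(ii) each contributes $\Omega(1)$ to (6). So there are $O(\delta^{-2m/3})$ of them.

For any $x\in D$, the set $x+B_x$ meets some $x_j+B_{x_j}$. Two applications of Lemma 3.2(ii) at a common point give $B_x\subseteq C_0^2B_{x_j}$, and thus $x\in x_j+(C_0^2+1)B_{x_j}$. With $Y_j$ from Lemma 3.2(iii), the cells $(x_j,\,4m(C_0^2+1)Y_j)$ have the required properties. □

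A search cannot see the rows of $V$, so it must find these cells some other way. It can do so because roughness is, up to constants, a bounded linear functional of $h$.

**Proposition 3.5** (Learning the norm)**.** *There is a constant $a>0$ with the following property. For $\tau\in(0,1)$, $O(\tau^{-2m/3})$ adaptive evaluations of $h$ on $\mathbb S$, each with error at most $a\tau$, determine a function $\tilde h$ with $|\tilde h(c)-h(c)|\le\tau\|c\|$ for all $c$.*

*Proof.* The function $\tilde h=0$ has error at most $\|c\|$. It suffices to reduce an error bound $\delta\|c\|$, with $\tau<\delta\le1$, to $\frac\delta2\|c\|$ using $O(\delta^{-2m/3})$ evaluations, since the costs then form a geometric series.

*Step 1: estimate roughness.* Let $\gamma_1,\gamma_2$ be independent standard complex Gaussians. For $\alpha,\beta\in\mathbb C$ and $\lambda>0$,

$$\mathbf E|\gamma_1\alpha+\sqrt\lambda\,\gamma_2\beta|=\tfrac{\sqrt\pi}2\big(|\alpha|^2+\lambda|\beta|^2\big)^{1/2}.$$

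Differentiate twice at $\lambda=1$, placing the derivatives on the left on the density $(\pi\lambda)^{-1}e^{-|w|^2/\lambda}$ of $\sqrt\lambda\gamma_2$. Summing over the rows of $V$ gives

$$\sum_{\text{rows}}\frac{|a_iy|^4}{(|\ell_i(x)|^2+|a_iy|^2)^{3/2}}=-\frac8{\sqrt\pi}\,\mathbf E\Big[\big(|\gamma_2|^4-4|\gamma_2|^2+2\big)\,h\big(\gamma_1(1,x)+\gamma_2(0,y)\big)\Big]. \tag{7}$$

Let $\Psi(x,y)$ be the left side plus the corresponding terms for the auxiliary forms, which are known. Then $\Phi\le\Psi\le2^{3/2}\Phi$. Replacing $h$ by the current $\tilde h$ in (7) gives a known function $\tilde\Psi$ with $|\tilde\Psi-\Psi|\lesssim\delta$ for $x\in D$ and $\|y\|\le C_1$. This step uses no new evaluations.

*Step 2: choose cells.* Take a smallest cover of $D$ by cells with $x\in D$, $\|Y\|\le C_1$ and $\max_k\tilde\Psi(x,Ye_k)\le C_2\delta$. If the constant $C_2$ is large enough, the cover of Proposition 3.4 qualifies. The chosen cover therefore has $O(\delta^{-2m/3})$ cells, and each has true roughness $O(\delta)$.

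*Step 3: refine and interpolate.* Split each cell into $J^{2m}$ cells $(x+Y\zeta,\,Y/J)$ with $\zeta\in\mathcal Q$. Convexity, phase invariance and (4) give $\Phi(x,Y\zeta)\lesssim\delta$. By Lemma 3.2(i) and (4), each small cell has roughness $O(\delta/J)$.

On each small cell, evaluate $h(1,\cdot)$ at the image of a fixed grid with four points per real coordinate, and form the tensor-product cubic interpolant. The evaluation points have bounded norm, so the values have error $O(a\tau)$. Interpolation reproduces cubics and has norm $O(1)$. By Lemma 3.1, its error is $O(\delta/J+a\tau)$, which is at most $\delta/2$ for suitable constants $J$ and $a$.

Do this in all $r$ charts. At each $c$, use the first chart and cell that apply, extending by $h(\lambda c)=|\lambda|h(c)$. Since $\|(1,x)\|\ge1$, the new function has error at most $\frac\delta2\|c\|$. □

**Theorem 1** (Adaptive search)**.** *If $\varepsilon\ge(1+\eta)\varepsilon_K$, a deterministic search finds a $(1-\varepsilon)$-optimal solution of (1) with $O(\varepsilon^{-2(r-1)/3})$ probes.*

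*Proof.* Apply Proposition 3.5 with $\tau=\eta\varepsilon/(48r)$. By Lemma 2.2, each evaluation costs $O(1)$ probes. A direction $c$ that maximizes $\tilde h$ on $\mathbb S$ to within $\tau$ has $h(c)\ge H-3\tau\ge(1-\eta\varepsilon/8)H$. The second part of Lemma 2.2 finishes the proof. □

**Where the exponent comes from.** The function $|\ell_i|$ is singular on a set of real codimension two. A typical cell of width $t$ meets a fraction $t^2$ of these sets, and each costs an error of order $t$ per unit weight. This allows $t=\varepsilon^{1/3}$ in $2m$ real dimensions. For a finite alphabet the singular sets have codimension one, which forces $t=\varepsilon^{1/2}$. Convexity and phase invariance alone would give no gain, because the norm $\max\{\|c\|,(1+\varepsilon)|u^\dagger c|\}$ differs from $\|c\|$ only on a fraction $O(\varepsilon^{r-1})$ of $\mathbb S$.

## 4 A FASTER ALGORITHM

Theorem 1 does not bound the computation between probes. When $V$ is available, the cover need not be built at all, because (5) says where to sample.

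For each form $\ell_i$, let $\pi_i$ be the equal mixture of two laws on $\mathbb C$. The first is uniform on the disc $|w-b_i|\le4\sqrt m\|a_i\|$, which contains $\ell_i(4D)$. The second has density proportional to $(|w|^2+\delta^2\|a_i\|^2)^{-1}$ on the disc $|w|\le\|a_i\|$. With $\kappa=\log(2/\delta)$, the density of $\pi_i$ satisfies

$$\pi_i(w)\gtrsim\kappa^{-1}\big(|w|+\delta\|a_i\|\big)^{-2}\qquad(w\in\ell_i(4D)). \tag{8}$$

**Algorithm 1** Sampling near vertices, with local cubic maximization

> In each of the $r$ charts, repeat the following trial $S$ times.
> 1. With probability $1/2$, draw $x$ uniformly from $4D$. Otherwise draw $i_1,\dots,i_m$ independently with probabilities proportional to $\|a_i\|$, draw independent $w_k\sim\pi_{i_k}$, and solve $\ell_{i_k}(x)=w_k$ for $k\le m$. Skip the trial if the system is singular or $x\notin4D$.
> 2. Compute $Y$ by Lemma 3.2(iii), and the cubic $P$ of Lemma 3.1 for the cell $(x,4mC_0Y)$.
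> 3. Approximately maximize $P(x')/\|(1,x')\|$ over that cell, and record $c=(1,x')/\|(1,x')\|$.
>
> Take the recorded $c$ with the largest $h(c)$, and round it as in Lemma 2.2.

**Theorem 2** (Running time)**.** *Let $\varepsilon\ge(1+\eta)\varepsilon_K$. For suitable $\delta\asymp\varepsilon$ and $S\asymp(\kappa/\delta)^{2m/3}$, Algorithm 1 returns a $(1-\varepsilon)$-optimal solution with probability at least $2/3$, in time $O(n\,\varepsilon^{-2(r-1)/3}\log^r(2/\varepsilon))$.*

*Proof.* On $4D$, the density of the sampled point is at least a constant times

$$1+\sum_I|\det A_I|^2\prod_{i\in I}\|a_i\|\,\pi_i(\ell_i(x))\ \gtrsim\ 1+\kappa^{-m}W(x)\ \gtrsim\ \frac{(\delta/\kappa)^{2m/3}}{\operatorname{vol}B_x}.$$

The first inequality uses (8), $\rho_i\ge\delta\|a_i\|/r$, $T_I\ge1$ and Hadamard's inequality. The second uses $1+t\ge t^{2/3}$ and (5).

In some chart, a maximizer of $h$ on $\mathbb S$ is represented by a point $x^\star\in D$. By Lemma 3.2(ii), $\operatorname{vol}B_x\asymp\operatorname{vol}B_{x^\star}$ on $x^\star+B_{x^\star}\subseteq4D$. A trial therefore lands in this set with probability $\Omega((\delta/\kappa)^{2m/3})$, and one of the $S$ trials does so with probability at least $2/3$. In that trial $x^\star\in x+C_0B_x$, so the cell of Step 2 contains $x^\star$. Its roughness is $O(\delta)$, so $|P-h(1,\cdot)|\lesssim\delta$ on it.

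For Step 3, consider the statement that a given box in $\mathcal Q$ contains a point whose image $x'$ in the cell satisfies $P(x')\ge t\|(1,x')\|$. This is a fixed first-order formula in $O(1)$ real parameters. By the Tarski–Seidenberg theorem it can be decided in $O(1)$ operations. Bisect first on $t$ and then on boxes. In $O(\kappa)$ steps this finds a point within distance $\delta$ of a point whose value is within $\delta$ of the maximum. The function $h(1,x')/\|(1,x')\|$ is $O(1)$-Lipschitz, so the recorded direction has $h(c)\ge H-O(\delta)$.

Lemma 2.2 applies when $\delta/\varepsilon$ is a small constant. Each trial costs $O(n\kappa)$, and $2m/3+1\le r$. □

## 5 HIDING THE OPTIMUM

For the lower bounds we replace the rows of $V$ by a measure. For a finite signed measure $\mu$ on row vectors, with finite first moment, write $h_\mu(c)=\int F_K(vc)\,d\mu(v)$. Split $v=(\alpha,\beta)$ and $c=(c_0,c')$ along $\mathbb C\times\mathbb C^m$, and let $e_0=(1,0)$.

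**Lemma 5.1** (Hidden peak)**.** *Let $\mu\ge0$, and let $E\subseteq\mathbb S$ be a closed set of normalized measure $p$. Suppose that $h_\mu=b>0$ on $\mathbb S\setminus E$ and that $\sqrt{1-\varepsilon}\,h_\mu(e_0)>b$. Then $N_K(\varepsilon)\ge2/(3p)$.*

*Proof.* Run a search with $S$ probes against the answers $g(c)=bc$, continuing arbitrarily wherever it is undefined. Each seed yields a list of at most $S$ directions. For a Haar-random unitary $O$, a given list meets $OE$ with probability at most $Sp$. Fix $O$ such that at most a fraction $Sp$ of the seeds have lists that meet $OE$.

Replace each row $v$ by $vO^\dagger$, and call the resulting measure $\mu'$. Its answer at $c$ is the $\mu'$-integral of $v^\dagger$ times the rounding of $vc$. This is a subgradient of $h_{\mu'}$ at $c$. For $c\in\mathbb S\setminus OE$ we have $h_{\mu'}=b\|\cdot\|$ near $c$, so the answer is $bc$.

Now consider the answers at $Oe_0$ and at all directions in all the lists. Together they form the integral of one function with values in a finite-dimensional space. The mean of such a function lies in the convex hull of its range, so a finitely supported nonnegative measure gives exactly the same answers. Absorbing its weights into its rows yields a matrix $V$ with $\mathrm{OPT}_K\ge h_\mu(e_0)^2$.

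On this $V$, a seed whose list avoids $OE$ probes exactly that list and finds only the value $b^2<(1-\varepsilon)\mathrm{OPT}_K$. Success with probability $2/3$ thus requires $Sp\ge2/3$. □

**Two backgrounds.** Let $M=2r+2$, and let $\mu_0$ have density $(1+\|v\|)^{-M}$. By unitary invariance, $h_{\mu_0}$ is constant on $\mathbb S$, and the constant is $\asymp1$ uniformly in $K$.

Next, let $\nu$ be the probability density on $\mathbb C^m$ proportional to $(1+\|\beta\|^2)^{-m-3/2}$. It is the density of $\gamma'/\gamma_0$ when a standard complex Gaussian $(\gamma_0,\gamma')$ is reweighted by $|\gamma_0|/\mathbf E|\gamma_0|$. Consequently

$$\int|c_0+\beta c'|\,\nu(\beta)\,d\beta=\frac{\mathbf E|\gamma_0c_0+\gamma'c'|}{\mathbf E|\gamma_0|}=\|c\|. \tag{9}$$

**A band-limited density.** Our Fourier convention is $\hat\sigma(\xi)=\int e^{\mathrm i\operatorname{Re}(\alpha\xi)}d\sigma(\alpha)$, and likewise on $\mathbb C^m$. Fix a radial Schwartz function $q$ on $\mathbb C^m$ and a constant $R$ such that

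$$0\le q\le\nu,\qquad \textstyle\int q\ge1-\eta/2,\qquad \hat q(\xi)=0\ \text{ for }\|\xi\|\ge R .$$

To construct $q$, restrict $\nu$ to a large ball and convolve with a narrow dilate of a radial Schwartz probability density with compactly supported Fourier transform. Since $\nu(\beta-y)\le(1+\|y\|)^{2m+3}\nu(\beta)$, the result is at most $(1+o(1))\nu$ as the kernel narrows. Divide by this factor.

**Lemma 5.2** (Invisible perturbations)**.** *Let $\sigma$ be a finite signed measure on $\mathbb C$ with finite first moment, and suppose $\hat\sigma(\xi)=0$ for $|\xi|\le\Lambda$. Then $h_{\sigma\otimes q}$ vanishes on $\mathbb S\setminus E_\Lambda$, where $E_\Lambda=\{c\in\mathbb S:\|c'\|\le R/\Lambda\}$. The set $E_\Lambda$ has measure at most $(R/\Lambda)^{2m}$.*

*Proof.* The image of $\sigma\otimes q$ under $v\mapsto vc$ has Fourier transform $t\mapsto\hat\sigma(tc_0)\,\hat q(tc')$, $t\in\mathbb C$. The first factor vanishes for $|t|\le\Lambda$. If $c\notin E_\Lambda$, the second vanishes for $|t|>\Lambda$. The image measure is then zero, and so is the integral of $F_K$ against it. For uniform $c$, $\mathbf{Pr}[\|c'\|\le t]=t^{2m}$ when $t\le1$. □

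**What Lemma 5.2 gives.** The term $\beta c'$ acts as a dither that erases fine structure in the law of $\alpha$. We may plant such structure freely, provided the total measure stays nonnegative. If $\sigma$ has a density bounded by $O((1+|\alpha|)^{-M})$, then $\mu_0+a\,\sigma\otimes q\ge0$ for a small constant $a>0$.

**Theorem 3** (Lower bounds)**.** *For all $K$ and $\varepsilon\in(0,1)$, $N_K(\varepsilon)\gtrsim\varepsilon^{-2(r-1)/3}$. If $\varepsilon\le(1-\eta)\varepsilon_K$, then $N_K(\varepsilon)\gtrsim\varepsilon^{-(r-1/2)}/K$.*

*Proof.* For $d=1,2$, fix a nonzero real radial Schwartz function $\psi_d$ on $\mathbb R^d$ whose Fourier transform is nonpositive and supported in $1\le|\xi|\le2$. The function $|s|$ is a positive multiple of $\int(1-\cos\langle s,\xi\rangle)|\xi|^{-d-1}d\xi$. Hence $\int|s|\psi_d(s)\,ds>0$.

*(a) The first bound.* For $\Lambda\ge1$, let $\sigma$ have density $\psi_2(\Lambda\alpha)$, which is $O((1+|\alpha|)^{-M})$ uniformly in $\Lambda$. Take $\mu=\mu_0+a\,\sigma\otimes q\ge0$. By Lemma 5.2, $h_\mu=h_{\mu_0}$ off $E_\Lambda$. Since $\psi_2$ is radial,

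$$h_{\sigma\otimes q}(e_0)=s_K\Lambda^{-3}\int|\alpha|\psi_2(\alpha)\,d\alpha\int q\ \gtrsim\ \Lambda^{-3}.$$

Lemma 5.1 applies when $\Lambda$ is a small constant times $\varepsilon^{-1/3}$, and gives $N_K(\varepsilon)\gtrsim\Lambda^{2m}$. If this $\Lambda$ is below $1$, the claim is trivial.

*(b) Far below the threshold.* Let $K$ be finite and $\Lambda\ge K$. The width of a convex polygon in a given direction is half the total projected length of its edges. Applied to the hull of $\mathcal A_K$, this gives

$$\tfrac12\big(F_K(w)+F_K(-w)\big)=\tfrac12\sin\tfrac\pi K\sum_{j=0}^{K-1}|\operatorname{Re}(\theta_jw)|, \tag{10}$$

where $\theta_j=\theta_0\omega^{-j}$ and $\theta_0=(\bar\omega-1)/|\omega-1|$.

Fix a nonzero even Schwartz function $\chi\ge0$ on $\mathbb R$ with $\chi(0)=0$ and with $\hat\chi$ supported in $[-1,1]$. The square of a suitable odd band-limited function will do. Let $\sigma$ have density $\sum_{k=0}^{K-1}\sigma_k$, where

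$$\sigma_k(\alpha)=\psi_1\big(\Lambda\operatorname{Re}(\theta_k\alpha)\big)\,\chi\big(\operatorname{Im}(\theta_k\alpha)\big).$$

*Size.* Because $\chi(0)=0$,

$$|\sigma_k(\alpha)|\lesssim\big(1+\Lambda|\operatorname{Re}(\theta_k\alpha)|\big)^{-2}\,|\alpha|\,(1+|\alpha|)^{-M-1}.$$

As a function of $\arg\theta_k$, the first factor has variation at most $4$ and mean $O(1/(\Lambda|\alpha|))$. Its sum over the $K$ equally spaced values is therefore $O(1+K/(\Lambda|\alpha|))=O(1+1/|\alpha|)$. So the density of $\sigma$ is $O((1+|\alpha|)^{-M})$, and we may take $\mu=\mu_0+a\,\sigma\otimes q\ge0$.

*Support.* The transform $\hat\sigma_k(\xi)$ vanishes unless $|\operatorname{Re}(\bar\theta_k\xi)|>\Lambda$ and $|\operatorname{Im}(\bar\theta_k\xi)|\le1$. In particular, Lemma 5.2 applies. Since $\sigma\otimes q$ is even, (10) gives

$$h_{\sigma\otimes q}(c)=\tfrac12\sin\tfrac\pi K\sum_{j,k}\int|\operatorname{Re}(\theta_jvc)|\,\sigma_k(\alpha)q(\beta)\,d\alpha\,d\beta. \tag{11}$$

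The image of $\sigma_k\otimes q$ under $v\mapsto\operatorname{Re}(\theta_jvc)$ has Fourier transform $t\mapsto\hat\sigma_k(t\theta_jc_0)\hat q(t\theta_jc')$, $t\in\mathbb R$. Hence the $(j,k)$ term vanishes unless $\arg(\omega^{k-j}c_0)$ is within $1/\Lambda$ of $\pi\mathbb Z$. So $h_\mu=h_{\mu_0}$ outside the closure $E$ of the set of $c\in E_\Lambda$ with $\arg c_0$ within $1/\Lambda$ of $\frac\pi K\mathbb Z$. For uniform $c$, the phase of $c_0$ is uniform and independent of $\|c'\|$. Thus $E$ has measure $O(K\Lambda^{-2m-1})$.

*Height.* At $c=e_0$, only terms with $\omega^{k-j}=\pm1$ survive in (11), because $1/\Lambda<\pi/K$. There are at least $K$ of them, and each integral equals $\Lambda^{-2}\int|s|\psi_1\int\chi\int q>0$. Hence $h_{\sigma\otimes q}(e_0)\gtrsim\Lambda^{-2}$.

Take $\Lambda=a_0\varepsilon^{-1/2}$ for a small constant $a_0$. Whenever $\varepsilon\le a_0^2/K^2$ we have $\Lambda\ge K$, and Lemma 5.1 gives $N_K(\varepsilon)\gtrsim\Lambda^{2r-1}/K\asymp\varepsilon^{-(r-1/2)}/K$.

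*(c) Up to the threshold.* It remains to treat $a_0^2/K^2<\varepsilon\le(1-\eta)\varepsilon_K$. Here the claim is $N_K(\varepsilon)\gtrsim K^{2m}$, so we may assume that $K$ is large.

Let $p_0$ be uniform on the unit circle and $p_1$ uniform on $\mathcal A_K$. The measure $p_0\otimes\nu$ is invariant under a global phase, so (9) gives $h_{p_0\otimes\nu}=s_K$ on $\mathbb S$. We will move almost all of its mass from $p_0$ to $p_1$, which removes the rounding loss at $e_0$.

The measures $p_0$ and $p_1$ agree on polynomials in $\alpha,\bar\alpha$ of degree less than $K$. Let $K\ge2M$. By Taylor's theorem, each derivative of $\hat p_1-\hat p_0$ of order $j\le M$ is bounded on $|\xi|\le K/10$ by

$$\frac{2|\xi|^{K-j}}{(K-j)!}\le2(e/5)^{K/2}.$$

Multiply $\hat p_1-\hat p_0$ by a fixed smooth radial cutoff in $\xi/K$ that equals $1$ for $|\xi|\le K/20$ and $0$ for $|\xi|\ge K/10$. The inverse transform $\sigma_{\rm low}$ is real, and integration by parts gives

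$$|\sigma_{\rm low}(\alpha)|\lesssim K^2(e/5)^{K/2}(1+|\alpha|)^{-M}.$$

Thus $|\sigma_{\rm low}|\otimes q\le\tau\mu_0$ for some $\tau=o(K^{-2})$. Put $\sigma=p_1-p_0-\sigma_{\rm low}$ and

$$\mu=p_0\otimes\nu+\tau\mu_0+\sigma\otimes q=p_0\otimes(\nu-q)+p_1\otimes q+(\tau\mu_0-\sigma_{\rm low}\otimes q)\ \ge\ 0 .$$

By Lemma 5.2, $h_\mu$ equals a constant $b=s_K+O(\tau)$ off $E_{K/20}$, a set of measure $O(K^{-2m})$. At $e_0$,

$$h_\mu(e_0)-b=(1-s_K)\textstyle\int q+O(\tau).$$

Since $\varepsilon_K=(2+o(1))(1-s_K)\asymp K^{-2}$, for large $K$ we obtain

$$1-\frac{b^2}{h_\mu(e_0)^2}\ge\big(1-\tfrac\eta2-o(1)\big)\varepsilon_K>\varepsilon .$$

Lemma 5.1 gives $N_K(\varepsilon)\gtrsim K^{2m}$. □

Proposition 2.1 and Theorems 1 and 3 together prove (2).

**Adaptivity is necessary for the gain.** Take $K=\infty$ and the instance of Anonymous (2027) with one heavy row over an isotropic background, $h(c)=\|c\|+|u^\dagger c|$ with $u\in\mathbb S$. Here $f(c)=2+2|u^\dagger c|$, so only a fraction $O(\varepsilon^{r-1})$ of directions is $(1-\varepsilon)$-optimal. Rotating and discretizing as in Lemma 5.1 shows that keeping the best of a list fixed in advance requires $\Omega(\varepsilon^{-(r-1)})$ directions.

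## 6 RELATED WORK

**Low-rank objectives.** The closest work is Anonymous (2027). Its success probability, with its explicit dependence on $K$, prompted our question, and its evidence for tightness concerns uniform sampling. Random directions were used earlier for low-rank sparse PCA (Asteris et al., 2014). Exact enumeration for finite alphabets is developed by Kyrillidis & Karystinos (2014) and Soltanalian & Mousavi (2026). For zonotopes in $\mathbb R^d$, Cao et al. (2026) give a scheme with exponent $(d-1)/2$. They also prove W[1]-hardness in the dimension, as do Das et al. (2026) and Dewasurendra & Jayawardhana (2026). Those results concern growing dimension and do not determine the exponent at a given rank. The factor $s_K^2$ appears in the semidefinite ratio $\frac\pi4s_K^2$ of So et al. (2007).

**Convex bodies and oracles.** A probe is a linear optimization query to the convex hull of $V^\dagger\mathcal A_K^n$. Hiding a cap on a ball is the standard route to oracle lower bounds for the radius of a general convex body (Brieden et al., 2001). The difficulty here is that the body must remain a Minkowski sum of regular polygons or discs, and Theorem 1 shows that this restriction can change the answer. Section 5 draws on the Fourier approach to zonoids (Koldobsky, 2005) and on the spectral conditions for dither in quantization (Schuchman, 1964).

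**Piecewise approximation.** Treating near and far singularities separately, as in Lemma 3.1, is the principle of multipole methods (Greengard & Rokhlin, 1987). Adaptive piecewise polynomial approximation goes back to Birman & Solomyak (1967). The packing step in Proposition 3.4 follows coverings by Macbeath regions (Arya et al., 2017), and charging cells to arrangement vertices is familiar from cuttings (Chazelle, 1993). Sparsification of $\ell_1$ subspaces (Matoušek, 1996; Li et al., 2023) reduces the number of rows, which is complementary to reducing the number of directions.

## 7 CONCLUSION AND LIMITATIONS

Blind sampling uses the optimal number of probes when the target ratio is clearly better than $s_K^2$. When the target is clearly worse than $s_K^2$, and always for continuous phases, adaptive search lowers the exponent from $r-1$ to $2(r-1)/3$, and no search does better.

Several questions remain. We do not determine $N_K(\varepsilon)$ in the window $\varepsilon=(1+o(1))\varepsilon_K$. The lower bounds count probes on instances with arbitrarily many rows, so they do not constrain algorithms that read $V$, and we do not claim that Theorem 2 is optimal among those. Finally, our constants grow quickly with $r$, and we have not tested Algorithm 1 numerically.

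## REFERENCES

Anonymous. Exploiting low-rank objective structure in discrete quadratic optimization. Submitted to ICLR, 2027.

S. Arya, G. D. da Fonseca, and D. M. Mount. On the combinatorial complexity of approximating polytopes. *Discrete & Computational Geometry*, 58, 2017.

M. Asteris, D. Papailiopoulos, and A. Dimakis. Nonnegative sparse PCA with provable guarantees. In *ICML*, 2014.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74, 2008.

M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*, 73, 1967.

A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 48, 2001.

Y. Cao, H. Qi, and H. Wang. $\ell_p$-norm maximization over zonotopes is W[1]-hard. Preprint, 2026.

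B. Chazelle. Cutting hyperplanes for divide-and-conquer. *Discrete & Computational Geometry*, 9, 1993.

A. Das, V. Froese, M. Grillo, D. Gupta, C. Hertrich, T. J. Logarajah, G. Loho, M. More, and M. Stargalla. Parameterized complexity of $L_p$-Lipschitz constants for input convex neural networks and $L_p$-norm maximization over zonotopes. arXiv:2608.24865, 2026.

P. Dewasurendra and S. Jayawardhana. Convex networks remain hard to certify: Dimension-accuracy barriers for Lipschitz constants. arXiv:2608.16150, 2026.

L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *Journal of Computational Physics*, 73, 1987.

A. Koldobsky. *Fourier Analysis in Convex Geometry*. American Mathematical Society, 2005.

A. Kyrillidis and G. N. Karystinos. Fixed-rank Rayleigh quotient maximization by an MPSK sequence. *IEEE Transactions on Communications*, 62, 2014.

Y. Li, H. Lin, and D. P. Woodruff. The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. In *SODA*, 2023.

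J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Mathematica*, 177, 1996.

L. Schuchman. Dither signals and their effect on quantization noise. *IEEE Transactions on Communication Technology*, 12, 1964.

A. M.-C. So, J. Zhang, and Y. Ye. On approximating complex quadratic optimization problems via semidefinite programming relaxations. *Mathematical Programming*, 110, 2007.

M. Soltanalian and A. Mousavi. The rank-collapse principle for quadratic optimization. arXiv:2608.07828, 2026.

M. Soltanalian and P. Stoica. Designing unimodular codes via quadratic optimization is not always hard. arXiv:1303.0152, 2013.

N. Tsagkarakis, P. P. Markopoulos, and D. A. Pados. L1-norm principal-component analysis of complex data. arXiv:1708.01249, 2017.
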